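# On the Price of Sequential Reading for Neuromata

Claude

*Autonomous unpublished manuscript*

**Abstract:**

A neuromaton is a recurrent threshold net that must read one input bit in every step, but may compute for as long as it likes once the input has ended. We ask how many neurons, with unrestricted weights, it needs to check that its input is a concatenation of words from a dictionary of $N$ binary words of a common length $k$. For $\log N+1\le k\le N^{o(1)}$ the answer is $N^{2/5\pm o(1)}$: this many neurons suffice for every dictionary and are necessary for almost all. If each input bit is held for $\tau\le N^{1/3}$ steps, the answer is $(N^2/\tau)^{1/5}N^{\pm o(1)}$. It follows that, at one bit per step, some $M$-state finite automata require neuromata of size $\Omega((M^2\log M)^{1/5})$. At the same rate, non-uniform families of size $O(\log n)$ can check all dictionaries with words of length $\lceil\alpha\log\log n\rceil$ if $\alpha<5/2$, but not if $\alpha>5/2$.

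**Keywords:**
Neuromata, descriptional complexity, non-uniform families, real-time computation, Ruzsa–Szemerédi graphs

## 1 Introduction

Neuromata are the neural language acceptors of Šíma and Wiedermann [17]. In the version that Wiedermann [18] used to define infinite families, the input arrives through one neuron at the rate of one bit per step. A terminal neuron announces the end of the input, after which the net may deliberate without a time limit. So a neuromaton can postpone its verdict, but it cannot make its input wait. The main result of [18] is that this convention costs nothing at polynomial size: the families recognize PSPACE/*poly*, as do recurrent nets with parallel input. The proof first stores the whole input in the net. A small neuromaton cannot do that, and has to do most of its work while the stream goes by.

The size of small nets has been studied mainly through simulations of finite automata. For $M$-state automata, Alon, Dewdney and Ott [1] proved the worst-case bounds $O(M^{3/4})$ and $\Omega((M\log M)^{1/3})$. Horne and Hush [10] and Indyk [11] achieved $O(\sqrt M)$ with a constant number of steps per input bit. Their matching lower bounds restrict the state encoding, the time or the weights (cf. [16]). When none of these is restricted, the only published argument we know of is that of [1]: there are just $2^{O(m^3)}$ inequivalent nets with $m$ neurons. This count takes no notice of how fast the input arrives.

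We determine the price of sequential reading for a basic task, that of checking a stream of words against a fixed dictionary. Let the dictionary have $N$ words of a common length $k$, where $\log N+1\le k\le N^{o(1)}$. The results just mentioned suggest a worst-case size between $N^{1/3}$ and $N^{1/2}$. We show that the answer is $N^{2/5\pm o(1)}$. More generally, if each bit is held for $\tau\le N^{1/3}$ steps, the answer is $(N^2/\tau)^{1/5}N^{\pm o(1)}$. Thus the right to postpone the verdict gives a polynomial saving over the square-root constructions, and the duty to keep reading causes a polynomial loss against the counting bound.

The exponent has an informal explanation. A net with $m$ neurons has $m^2$ weights. Reading an $L$-bit weight by binary search occupies about $L$ neurons for $L$ steps, so we may hope for $m/L^2$ readings per step. Keeping up with the input then allows $L\approx\sqrt m$, that is, $m^{5/2}$ stored bits. Two difficulties separate this estimate from a theorem. A neuron adds up all its signals, so simultaneous readings disturb each other. And a lower bound has to cover nets that use their weights in quite different ways.

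Several of our tools are borrowed. Long weights were used to store strings in [17], and bits are successively extracted from an excitation in [14]. We prevent interference by means of the Ruzsa–Szemerédi graphs [15], following the use of induced matchings for scheduling shared channels [5, 2]. Requests are spread out by multilevel hashing [6], much as in batch codes [12]. The lower bound uses Clarkson–Shor sampling [7] for vertical decompositions, whose cells in dimension $d$ are defined by only $2d$ hyperplanes (see [8]). Its overall plan resembles cell sampling, which was applied to non-adaptive streaming algorithms in [13], and it ends with a pigeonhole step like that of Fortnow and Santhanam [9].

Section 2 fixes the model. Section 3 gives the construction and Section 4 the lower bound. Section 5 draws the consequences for finite automata, pattern matching and infinite families. Section 6 lists what remains open.

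## 2 Preliminaries

Logarithms are binary, and $[q]=\{1,\dots,q\}$.

A *neuromaton* of *size* $m$ consists of $m$ neurons, each active (1) or passive (0) at any time $t=1,2,\dots$. The vector of their states is the *configuration* at time $t$. The *input neuron* and the *terminal neuron* are set from outside. The others are called *inner*, and one of them is the *output neuron*. Inner neurons have prescribed states at time 1. An inner neuron is active at time $t+1$ iff its weighted sum of the states at time $t$ reaches its threshold. Weights and thresholds are arbitrary integers, and loops are allowed.

**Definition 2.1** *A nonempty input $z_1\dots z_n$ is presented with* period *$\tau\ge1$ as follows. The input neuron has state $z_i$ at times $(i-1)\tau+1,\dots,i\tau$ and is passive after time $n\tau$. The terminal neuron is active exactly at the times $t\ge n\tau$. The input is* accepted *iff the output neuron is active at some time $t\ge n\tau$.*

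Period 1 is the model of [18], and is understood when no period is mentioned. As in [18], a language is in LOG-NA if there are neuromata $\mathcal N_n$ of size $O(\log n)$ such that $\mathcal N_n$ is correct on all inputs of length $n$.

**Definition 2.2** *An $(N,k)$-*dictionary *is a set $D\subseteq\{0,1\}^k$ with $|D|=N$. The language $D^+$ consists of the nonempty concatenations of its words.*

We describe our construction as a *clocked circuit*. This is a set of one-bit registers with prescribed initial contents, together with an acyclic threshold circuit that computes their next contents from the current ones. One such update is a *beat*. Some registers, forming the *port*, are written from outside. The size is the number of registers and gates.

The construction uses Behrend's theorem [4]: *for every $s$ there are $q\le s\cdot2^{O(\sqrt{\log s})}$ and a set $A\subseteq[q]$ of $s$ integers containing no nontrivial three-term arithmetic progression.*

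## 3 The power of a postponed verdict

**Theorem 3.1** *There is a constant $C$ with the following property. Let $D\subseteq\{0,1\}^k$, let $1\le|D|\le N\le2^k$, and let $\tau$ be an integer with $1\le\tau\le N^{1/3}$. Then $D^+$ is recognized with period $\tau$ by a neuromaton of size*
$$O\big((N^2/\tau)^{1/5}\,2^{C\sqrt{\log N}}\,k^C\big).$$

We need two lemmas. The first disposes of the timing of individual neurons.

**Lemma 3.1** *Consider a clocked circuit of size $S$ and depth at most $k-2$ whose port consists of a $k$-bit word and two flags,* valid *and* last. *A neuromaton of size $O(S+k\tau)$, reading with period $\tau$, can simulate it with the following port contents. The $j$-th complete $k$-bit block of the input appears in beat $j\tau$ with the flag* valid. *It also carries the flag* last *iff the input ends with this block. In all other beats both flags are 0.*

**Proof:** Every gate and every register becomes a neuron. A ring of $k$ neurons produces a pulse at times $k+1,2k+1,\dots$. For a register $y$ with next value $y'$ we add the neurons $\mathit{set}=\mathit{pulse}\wedge y'$ and $\mathit{reset}=\mathit{pulse}\wedge\neg y'$. The neuron $y$ fires iff $y+\mathit{set}-\mathit{reset}\ge1$. The initial contents are those of beat 0. The contents for beat $\beta\ge1$ appear at time $\beta k+3$, and all gates have settled by the next pulse, $k-2$ steps later.

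A delay line keeps the last $k\tau$ states of the input neuron, and a second ring marks the times $jk\tau$. The $j$-th block is complete iff the terminal neuron was passive at time $jk\tau-1$. It ends the input iff, in addition, the terminal neuron is active at time $jk\tau$. So the next values of the port can be ready for the pulse at time $jk\tau+1$. □

The second lemma gives each word several *addresses*. An address is a triple in $[B]\times[b]\times[b]$, whose components we call its *cell*, *row* and *column*.

**Lemma 3.2** *Let $k\ge2$, $D\subseteq\{0,1\}^k$ and $|D|\le N\le2^k$. Let $B,b$ be powers of two with $Bb^3\ge N$, and put $\lambda=6kb$. There are maps $h_1,\dots,h_{4k}$ from $\{0,1\}^k$ to addresses such that:*

*(i) each map sends at most $\lambda$ words of $D$ to any one address;*

*(ii) every nonempty $S\subseteq\{0,1\}^k$ with $|S|\le B$ is sent by some map to more than $|S|/4$ different cells;*

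*(iii) each map consists of the first $\log(Bb^2)$ bits of the value of a polynomial of degree less than $B+\lambda$ over $GF(2^\kappa)$, where $\kappa=\max\{k,\log(Bb^2)\}$.*

**Proof:** Choose the polynomials independently and uniformly. Under each map, any $B+\lambda$ distinct words receive independent uniform addresses. One map violates (i) with probability at most
$$\binom N{\lambda+1}(Bb^2)^{-\lambda}\le N\,\frac{b^\lambda}{\lambda!}\le N\Big(\frac{eb}\lambda\Big)^\lambda\le2^{-5k}.$$

Now fix $S$ with $|S|=n\le B$, and reveal the cells of its words one by one. If at most $n/4$ cells are used, then at least $3n/4$ words fall into an already used cell at a moment when at most $B/4$ cells are in use. This has probability at most $2^n4^{-3n/4}=2^{-n/2}$. It happens for all $4k$ maps with probability at most $2^{-2kn}$. There are at most $2^{kn}$ sets of size $n$, so the total failure probability is at most $4k2^{-5k}+\sum_{n\ge1}2^{-kn}<1$. □

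**Proof of Theorem 3.1:** We may assume that $k$ exceeds a suitable constant. Only finitely many pairs $(D,\tau)$ are thereby excluded, and each of them poses a finite-state task.

*Parameters.* Put $\mu=(N/\tau^3)^{1/5}\ge1$. Let $b$ be the least power of two with $b\ge\mu\tau$, and put $\lambda=6kb$ and $L=k\lambda$. Let $s$ be the least power of two with $s\tau\ge L+1$. Take a Behrend set $A\subseteq[q]$ with $|A|=s$, rounding $q$ up to a power of two. Put $B=qs$ and identify the $B$ cells with the pairs $(c,a)\in[q]\times A$.

Since $q\ge s\ge\mu$, we have $Bb^3\ge\mu^5\tau^3=N$. So Lemma 3.2 applies, with $\kappa=O(k)$. Further, $L=O(k^2\mu\tau)$ and $s=O(k^2\mu)$. As $\mu^2\tau=(N^2/\tau)^{1/5}$, this gives
$$qL\le(N^2/\tau)^{1/5}\,2^{O(\sqrt{\log N})}\,k^{O(1)}.$$
The numbers $B\tau$, $qb$, $\lambda$ and $k\tau$ are all $O(qL)$. By Lemma 3.1 it suffices to build a clocked circuit of size $qL\,k^{O(1)}$ and depth $O(\log k)$.

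*Computing addresses.* Each valid word passes through a pipeline of length $B+\lambda$ that evaluates the $4k$ polynomials by Horner's rule, one step per beat. A step needs $k^{O(1)}$ gates and depth $O(\log k)$. The word leaves the pipeline as a *packet* that carries all its addresses.

*Distributing the words.* The packets now travel along a chain of $16k^2$ *stages*, one stage per beat. The chain is divided into $4k$ groups of $4k$ stages, and the stages of each group use $h_1,\dots,h_{4k}$ in turn.

Each stage divides time into *epochs* of $B\tau$ beats, one beat behind the preceding stage. The packets that enter the first stage during one epoch form a *batch*. A batch has at most $B$ packets, and each stage sees only one batch during an epoch.

For each cell, a stage has a *waiting slot* and a *working slot*. Each can hold a word with its row and column. The waiting slots are empty at the start of an epoch. An arriving packet inspects the waiting slot of its cell:

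- if the slot is empty, the word is stored there and the packet is dropped;
- if the slot holds the same word, the packet is dropped;
- otherwise the packet moves on.

At the end of the epoch, the contents of the waiting slots replace those of the working slots.

We claim that every word of a batch is stored somewhere. Note that a word stored in a stage does not leave that stage, even if it occurs several times in the batch. Let $S$ be the set of distinct words entering a group, and let $F$ be the set of those leaving it. If $F$ is nonempty, Lemma 3.2(ii) gives a stage of the group in which $F$ visits more than $|F|/4$ cells. The waiting slots of these cells hold distinct words of $S\setminus F$. Hence $|F|\le\frac45|S|$. Since $2^k(4/5)^{4k}<1$, no word leaves the last group.

*Storing the dictionary.* It remains to show how a stage tests all its working slots within one epoch. Let $h$ be the map of the stage. For each address $((c,a),i,j)$, list the words of $D$ that $h$ sends there. Pad the list to $\lambda$ words with a fixed word of $D$, and read it as an $L$-bit integer $T(c,a,i,j)$. A word $x$ is in $D$ iff it is one of the $\lambda$ words in $T(h(x))$.

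The stage has *selector* gates $(v,j)\in[3q]\times[b]$ and *comparator* gates $(u,i)\in[2q]\times[b]$. For every address we draw the edge
$$\text{selector }(c+2a,\,j)\ \longrightarrow\ \text{comparator }(c+a,\,i)\qquad\text{of weight }T(c,a,i,j).$$
The endpoints determine the address, since $a=v-u$ and $c=2u-v$. There are no other edges from selectors to comparators.

*Reading the dictionary.* An epoch consists of $q$ *phases* of $s\tau$ beats each. Two ring counters hold, in one-hot form, the number $c$ of the phase and the number $p$ of the beat within it. Phase $c$ serves the $s$ cells $(c,a)$, $a\in A$, simultaneously. If the working slot of $(c,a)$ holds a word with column $j$, then selector $(c+2a,j)$ is active throughout the phase. All other selectors are passive.

Suppose that the working slot of $(c,a)$ holds a word $x$ with row $i$ and column $j$. We claim that the selectors contribute exactly $T(c,a,i,j)$ to comparator $(c+a,i)$. Every active selector has the form $(c+2a',j')$ with $a'\in A$. If it is joined to this comparator, then
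$$(c+2a')-(c+a)=2a'-a\in A.$$
So $a,\ a',\ 2a'-a$ is an arithmetic progression in $A$. This forces $a'=a$, hence $j'=j$, and proves the claim.

For each $u\in[2q]$ there is an $L$-bit register $Z_u$, which is zero at the start of a phase. Using negative weights from $Z_u$ and from the beat counter, we make comparator $(u,i)$ fire in beat $p\le L$ iff its contribution from the selectors is at least $Z_u+2^{L-p}$.

For the word $x$ above, put $u=c+a$. In beat $p$, the bit of value $2^{L-p}$ in $Z_u$ is set iff comparator $(u,i)$ fires. The comparators of the other rows are ignored. This is a binary search, so after $L$ beats $Z_u=T(h(x))$. Different cells of the phase use different registers. In beat $L+1$ we compare $x$ with the $\lambda$ words in $Z_u$, set a permanent *alarm* bit if there is no match, and clear $Z_u$.

*Size and acceptance.* The slots of a stage and their logic have size $Bk^{O(1)}$. The same size suffices to route the contents of the current slots, in binary, to the positions $u=c+a$ and $v=c+2a$. Rows and columns are decoded only after this routing, so decoders, selectors and comparators take $O(qb)$ gates. The registers $Z_u$, the comparisons and the counters have size $O(qL)$. All these parts have constant depth, and there are $16k^2$ stages.

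Finally, the flag *last* passes through a shift register of length $B+\lambda+16k^2+2B\tau+O(1)$. When it emerges, all words have been tested, and the output register is set iff there has been no alarm. If the input length is not divisible by $k$, the flag never appears. So exactly the words of $D^+$ are accepted. □

Postponing the verdict is essential here. Let $\tau=1$ and $\log N+1\le k\le N^{o(1)}$, and suppose that a one-word input must be accepted, if at all, within $\Delta$ steps after its end. Unrolling a neuromaton of size $m$ gives a feedforward net with $W=O(m^2(k+\Delta))$ weights. By the counting bound of [3], nets of this architecture compute at most $2^{O(Wk)}$ functions on $\{0,1\}^k$. There are at least $2^N$ dictionaries, so $\Delta=N^{o(1)}$ forces $m\ge N^{1/2-o(1)}$ in the worst case.

## 4 The price of sequential reading

The next theorem restricts neither the weights nor the time spent after the input has ended. It requires correctness for only one input length, so it also applies to members of non-uniform families.

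**Theorem 4.1** *There is a constant $\gamma>0$ with the following property. Let $2\le N\le2^{k-1}$, let $\tau\ge1$ be an integer, and put*
$$m=\Big\lfloor\gamma\Big(\frac{N^2}{\tau\log N}\Big)^{1/5}\Big\rfloor .$$
*For all but a fraction $2^{1-N/4}$ of the $(N,k)$-dictionaries $D$, and for every multiple $n>4mk$ of $k$, no neuromaton of size at most $m$ with period $\tau$ agrees with $D^+$ on all inputs of length $n$.*

We will show that a short partial description of the net is enough to follow it exactly on many input streams, and that these streams reveal half of $D$. They may form an exponentially small fraction of all streams, so the description must allow us to recognize when we are following the net correctly.

The first lemma describes a single neuron in this way. It is a version for cones of the known sampling bound for vertical decompositions [7, 8], and we include a proof.

**Lemma 4.1** *Let $w\in\mathbf R^d$, let $H=\{p:\langle w,p\rangle\ge0\}$, and let $V\subseteq H$ be finite. To each $P\subseteq V$ one can assign a convex cone $K(P)$ with $P\subseteq K(P)\subseteq H$ such that:*

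*(i) $K(P)$ can be reconstructed, without knowing $w$, from a list of $2d$ entries, each of which is blank or a member of $P$;*

*(ii) if $P_0,\dots,P_n$ are independent, identically distributed random subsets of $V$, then*
$$\Pr[\,P_0\not\subseteq K(P_1\cup\dots\cup P_n)\,]\le\frac{2d}{n+1}.$$

**Proof:** Fix an order on $V$ for breaking ties. Each $p\in P$ has a *residue* $\bar p$, initially $p$ itself. We eliminate the coordinates $i=1,\dots,d$ in turn, keeping all residues in $H$.

In step $i$, treat separately the residues with $\bar p_i>0$ and those with $\bar p_i<0$. If one of these two classes is empty, enter a blank for it in the list. Otherwise choose the member of the class that minimizes $\langle w,\bar p\rangle/|\bar p_i|$. Enter the original vector in the list, and call its current residue $z$ a *pivot*. Replace each residue of the class by $\bar p-(\bar p_i/z_i)z$.

The coefficient $\bar p_i/z_i$ is positive, and the new residue vanishes in the first $i$ coordinates. Its inner product with $w$ is
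$$|\bar p_i|\left(\frac{\langle w,\bar p\rangle}{|\bar p_i|}-\frac{\langle w,z\rangle}{|z_i|}\right)\ge0 .$$

Let $K(P)$ be the cone generated by the pivots. All pivots lie in $H$ and all residues end at zero, so $P\subseteq K(P)\subseteq H$. A residue is determined by its original vector and the earlier pivots. Hence the pivots can be recomputed from the list, which proves (i).

By induction on $i$, deleting unlisted vectors from $P$ changes no choice. The list for $P_0\cup\dots\cup P_n$ is covered by at most $2d$ of the sets $P_j$. Omitting any other $P_j$ leaves the cone unchanged, so that $P_j$ lies in the cone of the remaining sets. By symmetry, (ii) follows. □

For later use we allow any fixed presentation of words. Let $\varphi:\{0,1\}^k\to\{0,1\}^\eta$, where $\eta\ge1$. For a neuromaton of size $m$, put $r=4m$ and $\ell=r\eta$. The *run* of an $r$-tuple $X=(x_1,\dots,x_r)$ of $k$-bit words is the sequence of configurations at times $1,\dots,\ell$ when the input neuron spells $\varphi(x_1)\cdots\varphi(x_r)$ and the terminal neuron stays passive. Its *outcome* is the vector of inner states at time $\ell+1$.

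**Definition 4.1** *The neuromaton* separates *$D$ under $\varphi$ if no tuple in $D^r$ has the same outcome as a tuple outside $D^r$.*

**Lemma 4.2** *There is a decoding map, depending only on $m$, $k$ and $\varphi$, with the following property. If a neuromaton of size $m$ separates an $(N,k)$-dictionary $D\neq\emptyset$ under $\varphi$, then some binary string of length*
$$O\big(m^{5/2}\sqrt\eta+m^2k\log m\big)$$
*is decoded to a set $U\subseteq D$ with $|U|\ge N/2$.*

**Proof:** Number the input and terminal neurons first, and put $d=m+1$. For an inner neuron $\nu$ with threshold $\theta$, let $w_\nu\in\mathbf R^d$ consist of its weights followed by $\frac12-\theta$. For every configuration $\sigma$, the number $\langle w_\nu,(\sigma,1)\rangle$ is nonzero, and its sign gives the next state of $\nu$. Let $p_\nu(\sigma)$ be whichever of $\pm(\sigma,1)$ has a positive inner product with $w_\nu$.

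We apply Lemma 4.1 to $w_\nu$ and the vectors $p_\nu(\sigma)$. Every set of configurations then yields a cone, which we call a *certificate* for $\nu$. A certificate *decides* $\sigma$ if it contains $(\sigma,1)$ or $-(\sigma,1)$, or equivalently if it contains $p_\nu(\sigma)$. In that case it gives the next state of $\nu$ correctly. If the decoder already knows a list of $n$ configurations, their certificate can be specified by $2d\lceil\log(2n+1)\rceil$ bits.

The description begins with the initial states and continues in rounds. We maintain a nonempty set $\mathcal X\subseteq D^r$ and a set $R$ of inner neurons with this property:

> For every $X\in\mathcal X$ and every inner neuron $\nu\notin R$, each configuration in the run of $X$ is decided by some certificate for $\nu$ already described.

Initially $\mathcal X=D^r$ and $R$ contains all inner neurons. The decoder is told $R$ in each round, at a cost of $m$ bits. It never needs to know $\mathcal X$.

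Consider a round with $\rho=|R|\ge1$. Below, $X$ is uniform in the current set $\mathcal X$.

*Step 1: sampling configurations.* Draw $n_1=\lceil\sqrt{m\rho\ell}\,\rceil$ independent configurations, each from a uniform time in the run of a uniform member of $\mathcal X$. Form their certificate for every $\nu\in R$.

Let $g(X)$ count the pairs $(\nu,t)$, with $\nu$ inner, for which no certificate for $\nu$ formed so far decides the $t$-th configuration in the run of $X$. Only neurons of $R$ contribute. Apply Lemma 4.1(ii) to singletons and average over the sample. This shows that the sample can be fixed so that
$$\mathbf E_X\,g(X)\le\frac{2d\rho\ell}{n_1}.\tag{1}$$
We write down the sample, using $n_1m$ bits, and the $\rho$ certificates.

From now on, the run of any $X\in\mathcal X$ can be specified by $rk+g(X)$ bits. The decoder reads $X$ and simulates the net, reading one more bit whenever its certificates do not give the next state of a neuron.

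*Step 2: sampling whole runs.* Draw $n_2=24d$ independent uniform tuples $X_1,\dots,X_{n_2}$ from $\mathcal X$. For each $\nu\in R$, form the certificate of all the configurations in their runs. Let $F(X)$ be the set of those $\nu\in R$ whose new certificate fails to decide at least one configuration in the run of $X$.

Apply Lemma 4.1(ii) again, now with each random set consisting of the vectors $p_\nu(\sigma)$ of a whole run. It shows that $\mathbf E_X|F(X)|$, averaged over the sample, is at most $2d\rho/n_2=\rho/12$. By (1) and Markov's inequality, each of the conditions
$$\sum_{i=1}^{n_2}g(X_i)\le\frac{6n_2d\rho\ell}{n_1},\qquad\mathbf E_X|F(X)|\le\frac\rho4\tag{2}$$
fails with probability at most $1/3$. Fix a sample satisfying both. Write down its runs in the manner of Step 1, and then the $\rho$ new certificates.

*Step 3: restricting the inputs.* By (2), at least half of the tuples in $\mathcal X$ satisfy $|F(X)|\le\rho/2$. Since $R$ has $2^\rho$ subsets, some $R'\subseteq R$ with $|R'|\le\rho/2$ equals $F(X)$ for at least $2^{-\rho-1}|\mathcal X|$ tuples. Replace $\mathcal X$ by these tuples and $R$ by $R'$. The required property is preserved.

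*Length of the description.* The number of bits written in the round is
$$O\Big(n_1m+\frac{m^2\rho\ell}{n_1}+m^2k+\rho m\log(m\ell)\Big)=O\big(m^{3/2}\sqrt{\rho\ell}+m^2k\big),$$
where we used $\rho\le m\le\ell$. Each round at least halves $\rho$, so $R$ is empty after at most $1+\log m$ rounds. Summing the geometric series gives $O(m^2\sqrt\ell+m^2k\log m)$ bits. As $\ell=4m\eta$, this is the stated length.

*Decoding.* The sum of $\rho+1$ over all rounds is at most $3m$, so the final set $\mathcal X$ has at least $2^{-3m}N^r$ members. Some outcome $\omega$ is therefore shared by at least $2^{-4m}N^r=(N/2)^r$ of them. We append $\omega$ to the description.

The decoder goes through all $r$-tuples of $k$-bit words. It tries to simulate the net on each tuple using the certificates alone, and discards the tuple as soon as the next state of some inner neuron is undecided. Let $\mathcal Y$ be the set of tuples whose simulation is completed with outcome $\omega$. The decoder outputs the set $U$ of all words occurring in members of $\mathcal Y$.

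Certificates never give a wrong state, so every tuple in $\mathcal Y$ really has outcome $\omega$. This is also the outcome of a tuple in $D^r$. Since the net separates $D$, we get $\mathcal Y\subseteq D^r$, and so $U\subseteq D$. On the other hand, $R$ is empty, so $\mathcal Y$ contains all members of $\mathcal X$ with outcome $\omega$. Thus $|U|^r\ge|\mathcal Y|\ge(N/2)^r$. □

**Lemma 4.3** *Let $N,k,\tau,m$ be as in Theorem 4.1, with $\gamma$ a sufficiently small absolute constant. Fix a presentation $\varphi$ with $\eta\le k\tau$. At most a fraction $2^{1-N/4}$ of the $(N,k)$-dictionaries are separated under $\varphi$ by neuromata of size $m$.*

**Proof:** We may assume $m\ge3$, since no smaller neuromata exist. Put $\delta=k-\log N\ge1$, so that $k\le2\delta\log N$. Then
$$m^{5/2}\sqrt\eta\le\gamma^{5/2}N\sqrt{2\delta},\qquad m^2k\log m\le2\gamma^2\delta N^{4/5}\log^2N=O(\gamma^2\delta N).$$
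For small $\gamma$, the strings of Lemma 4.2 therefore have length at most $\delta N/4$. They describe fewer than $2^{1+\delta N/4}$ sets. A fixed set of at least $N/2$ words is contained in a random $(N,k)$-dictionary with probability at most $(N/2^k)^{N/2}=2^{-\delta N/2}$. The union bound completes the proof. □

**Proof of Theorem 4.1:** Suppose that a neuromaton of size at most $m$ agrees with $D^+$ on the inputs of length $n$. Add isolated neurons to make its size exactly $m$. Let $\varphi$ repeat every bit $\tau$ times, so that $\eta=k\tau$.

Suppose that $X\in D^r$ and $Y\notin D^r$ have the same outcome. Extend both to length $n>rk$ by the same words of $D$. The two computations coincide from time $\ell+1\le n\tau$ on, so they give the same verdict. But only the first input is in $D^+$, a contradiction. Hence the neuromaton separates $D$, and Lemma 4.3 applies. □

## 5 Consequences for automata and infinite families

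The two theorems match up to subpolynomial factors.

**Corollary 5.1** *Let $N\to\infty$, $\log N+1\le k\le N^{o(1)}$ and $1\le\tau\le N^{1/3}$. Both for the worst $(N,k)$-dictionary and for almost all of them, the least size of a neuromaton recognizing $D^+$ with period $\tau$ is $(N^2/\tau)^{1/5}N^{\pm o(1)}$.*

For finite automata, the exponent $1/3$ of the counting bound rises to $2/5$, even though the verdict may be postponed indefinitely.

**Corollary 5.2** *Fix a period $\tau$. For all large $M$ there is a binary deterministic automaton with at most $M$ states whose language requires neuromata of size $\Omega((M^2\log M)^{1/5})$ at that period.*

**Proof:** After reading $i$ bits of a word, an automaton for $D^+$ need only know $i$ and the set of suffixes that complete these bits to a word of $D$. Including an initial and a rejecting state, it has at most
$$2+\sum_{i<k}\min\{2^i,2^{2^{k-i}}\}=O(2^k/k)$$
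states. So we can choose $k$ with $2^k=\Theta(M\log M)$ and apply Theorem 4.1 with $N=2^{k-1}$. □

The same exponent governs the search for many patterns at arbitrary positions.

**Corollary 5.3** *Given $N$ binary patterns of a common length $N^{o(1)}$, the strings containing at least one of them are recognized by a neuromaton of size $N^{2/5+o(1)}$. For every large power of two $N$, some $N$ patterns of a common length $O(\log N)$ require size $\Omega((N^2/\log N)^{1/5})$.*

**Proof:** Let the patterns have length $k$, and use them as the dictionary in Theorem 3.1. Take $k$ copies of the construction, with their clocks started $0,1,\dots,k-1$ steps late. Every factor of length $k$ is then tested by some copy. Raise the permanent alarm on a successful test instead of an unsuccessful one, and let it drive the output neuron.

For the lower bound, let $N=2^{k-1}$ and encode a word with bits $z_1,\dots,z_k$ by $\varphi(z)=110\,z_10\,z_20\cdots z_k0$. In a concatenation of such codes, $11$ occurs only at the start of a code. Given an $(N,k)$-dictionary $D$, take the $N$ patterns $\varphi(z)$ with $z\notin D$. A concatenation of codes avoids these patterns iff all the encoded words are in $D$. As in the proof of Theorem 4.1, any neuromaton for this task separates $D$ under $\varphi$. Since $\eta=2k+3\le5k$, Lemma 4.3 applies with $\tau=5$. □

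We now return to the families of [18]. For $\alpha>0$ put $k(n)=\lceil\alpha\log\log n\rceil$. Let $\mathrm{DICT}_\alpha$ be the class of languages
$$\bigcup_{n\ge4}\big(D_n^+\cap\{0,1\}^n\big),\qquad\text{with arbitrary }D_n\subseteq\{0,1\}^{k(n)}.$$
Each of them is recognized in logarithmic space with $O(\log^\alpha n)$ bits of advice by a Turing machine whose input head moves one way but may pause. The advice is the characteristic vector of $D_n$.

**Corollary 5.4** *(i) If $\alpha<5/2$, then $\mathrm{DICT}_\alpha\subseteq$ LOG-NA.*

*(ii) If $\alpha>5/2$, then $\mathrm{DICT}_\alpha\not\subseteq$ LOG-NA.*

*(iii) If $\alpha<3$, then every language in $\mathrm{DICT}_\alpha$ is recognized by a family of size $O(\log n)$ with period $O(\log n)$.*

**Proof:** Empty dictionaries are trivial. For (i) and (iii), apply Theorem 3.1 with $N=2^{k(n)}=\Theta(\log^\alpha n)$. Period 1 gives size $(\log n)^{2\alpha/5+o(1)}$, and period $\lfloor N^{1/3}\rfloor$ gives size $(\log n)^{\alpha/3+o(1)}$.

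For (ii) and large $n$, choose $D_n$ by Theorem 4.1 with $N=2^{k(n)-1}$. The bound there is $m=(\log n)^{2\alpha/5-o(1)}=\omega(\log n)$, and $n>4mk(n)$ for large $n$. Infinitely many $n$ are divisible by $k(n)$, so no family of logarithmic size is correct. □

Part (i) also calls for a correction to Corollary 3.1(ii) of [18], which identifies families of logarithmic size with on-line LOGSPACE/*log*. Let $1<\alpha<5/2$. At a length $n$ divisible by $k(n)$, the dictionaries define $2^{\Theta(\log^\alpha n)}$ different sets of inputs. A machine with $c\log n$ bits of advice defines only $O(n^c)$ such sets. Diagonalizing over machines and constants $c$ gives a language in $\mathrm{DICT}_\alpha$ outside LOGSPACE/*log*. So that identity fails when size means the number of neurons. The polynomial-size theorem of [18] is not affected.

## 6 Conclusions

Sequential reading is free for families of polynomial size, but it has a definite price for small neuromata. For words of length $m^{o(1)}$, a net with $m$ neurons can check a stream against an arbitrary dictionary of $m^{3-o(1)}$ words if the stream is slow enough. At one bit per step the exponent is exactly $5/2$, and no amount of computation after the input has ended recovers the difference.

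Three questions remain open. Our bounds differ by a subpolynomial factor, which leaves the case $\alpha=5/2$ of Corollary 5.4 undecided. We have not determined how the size depends on an intermediate deadline for the verdict. Finally, the construction relies on the dictionary requests being independent of one another, whereas each transition of a general finite automaton depends on the preceding one. For general automata, with a constant period and a postponed verdict, the exponent lies between $2/5$ and $1/2$.
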